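# A transfer principle for delayed supermartingales and stochastic approximation with momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum turns the one-step inequality of Robbins and Siegmund into a delayed inequality with coefficients of both signs. We prove that a scalar linear inequality of any finite order, with arbitrary bounded time-varying coefficients, gives an almost sure convergence theorem and a maximal inequality if and only if the corresponding lemma holds for sequences of real numbers. The process need not be bounded or integrable, and the errors need only be summable along the sample path. For constant coefficients the criterion is a root condition, which permits roots outside the unit disc. For nonnegative momentum it is the boundedness of one explicit sequence, and it fails for Nesterov's schedule $n/(n+3)$. We apply the principle to stochastic subgradient, proximal Robbins–Monro and composite methods with multi-step momentum.

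## 1 Introduction

Many almost sure convergence proofs in stochastic optimization end with the theorem of Robbins and Siegmund [18]. It concerns a nonnegative process whose conditional mean is controlled by its present value. For algorithms with memory, earlier values enter as well, some with negative coefficients. This paper determines when the theorem survives.

### 1.1 Stochastic approximation methods

Stochastic approximation [17] minimizes $f(x)=\mathbb E[F(x,\xi)]$ from samples of $\xi$. For subgradient and proximal steps [3], the squared distance $r_n$ to a solution satisfies
$$\mathbb E[r_n\mid\mathcal F_{n-1}]\le(1+\gamma_n)r_{n-1}+\beta_n-\eta_n .$$
The Robbins–Siegmund theorem states that $r_n$ converges and $\sum\eta_n<\infty$, almost surely on the event $\{\sum(\beta_n+\gamma_n)<\infty\}$. Since no expectation of the errors is involved, they may depend on the iterates. There are coupled [22], quantitative [15] and Olivier-type [8] versions, and [11] surveys deterministic and stochastic lemmas of this kind.

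### 1.2 Stochastic approximation methods with momentum

Almost sure convergence with momentum has been proved for smooth problems through Lyapunov functions adapted to each method [13, 20]. Proximal methods with momentum are studied in [10, 12].

Zhang [23] proposed to work directly with the delayed inequality
$$\mathbb E[r_n\mid\mathcal F_{n-1}]\le(1+\theta_n)r_{n-1}-\theta_nr_{n-2}+\beta_n-\eta_n ,$$
whose deterministic form goes back to Alvarez and Attouch [2]. An infinite product of companion matrices converts it into a supermartingale, but that supermartingale need not be bounded below. The basic lemma of [23] for varying $\theta_n$ therefore assumes that $r_n$ is bounded. The usual remedy of stopping is not available, because the stopped sequence no longer satisfies the inequality.

For higher orders, the closest results known to us have constant coefficients. Copson [9] and Russell [19] treat bounded deterministic sequences. MacQueen [14] treats $L^1$-bounded processes whose conditional means satisfy a linear recursion with equality.

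### 1.3 Our contributions

- **A transfer principle for delayed supermartingales.** For every finite order and all bounded real coefficients, the stochastic convergence theorem, together with a maximal inequality, is equivalent to its deterministic special case (Theorem 2). No sign pattern, stability of matrix products or Lyapunov function is assumed.

- **Necessary and sufficient conditions for momentum.** We decide exactly when the almost sure conclusion holds for constant coefficients (Theorem 13) and for time-varying nonnegative momentum of any order (Theorem 14). For constant momentum $\theta$, the bound $\lambda^{-1}$ in Ville's inequality becomes exactly $\lambda^{-(1-\theta)}$ (Proposition 15).

- **Almost sure convergence with multi-step momentum.** One argument covers projected subgradient, proximal and composite steps, with random step sizes and without assuming bounded iterates (Theorem 16).

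Section 2 proves the principle. Section 3 gives the explicit criteria and several counterexamples. Section 4 treats the algorithms.

## 2 A supermartingale convergence theorem with delay

Fix $p\ge1$, $A\ge1$ and real numbers $a_{n,j}$ with $|a_{n,j}|\le A$, for $n\ge1$ and $1\le j\le p$. For a real sequence $y=(y_n)_{n>-p}$, write
$$(Ly)_n=y_n-\sum_{j=1}^pa_{n,j}y_{n-j},\qquad \rho_n(y)=(y_n,\dots,y_{n-p+1}).$$
We use $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^p$, and write $\rho_n$ when the sequence is clear.

A *delayed supermartingale* is a finite nonnegative adapted process $r$, with $\rho_0$ measurable with respect to $\mathcal F_0$, such that
$$\mathbb E[r_n\mid\mathcal F_{n-1}]\le\sum_{j=1}^pa_{n,j}r_{n-j}+\gamma_nr^*_{n-1}+\beta_n-\eta_n,\qquad n\ge1. \tag{1}$$
Here $r_n^*=\max_{k\le n}r_k$, and $\beta_n,\gamma_n,\eta_n$ are finite, nonnegative and $\mathcal F_{n-1}$-measurable. Put $\Omega_0=\{\sum(\beta_n+\gamma_n)<\infty\}$.

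**Definition 1.** The operator $L$ is *admissible* if nonnegative real sequences $y$ have the following two properties.

- **(D1)** There is a constant $C$ such that $y_N\le C\big(|\rho_0(y)|+\sum_{n\le N}(Ly)_n^+\big)$ for all $y$ and $N\ge1$.
- **(D2)** If $\sum(Ly)_n^+<\infty$, then $y_n$ has a finite limit and $\sum(Ly)_n^-<\infty$.

These are the usual conclusions of a deterministic lemma about $(Ly)_n\le\beta_n-\eta_n$.

**Theorem 2.** *The operator $L$ is admissible if and only if there are $C,\kappa>0$ such that every delayed supermartingale, on any filtered probability space, has both of the following properties.*

*(a) Almost surely on $\Omega_0$, $r_n$ has a finite limit and $\sum\eta_n<\infty$.*

*(b) If $\gamma\equiv0$, then for every $\lambda\ge1$,*
$$\mathbb P\Big(\exists N:\ r_N>\lambda\ \text{ and }\ |\rho_0|+\sum_{n\le N}\beta_n\le1\Big)\le C\lambda^{-\kappa}.$$

Until the proof of Theorem 2, we assume that $L$ is admissible. Propositions 3–5 turn admissibility into inequalities that are linear in $Ly$. Proposition 6 is the main step: it shows that a sequence can grow only if one of a bounded number of betting strategies gains. Propositions 7 and 8 control oscillation. Probability enters in Section 2.3.

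### 2.1 The stability of a higher-order difference inequality

Let $y1_{>s}$ be $y$ with all terms up to time $s$ replaced by zero. Each term of $y$ enters at most $p$ later values of $Ly$, so
$$\sum_n\big|(L(y1_{>s}))_n-(Ly)_n1_{n>s}\big|\le pA|\rho_s(y)|. \tag{2}$$
Applying (D1) to $y1_{>s}$ gives a constant $K\ge1$ such that
$$|\rho_N(y)|\le K\Big(|\rho_s(y)|+\sum_{s<n\le N}(Ly)_n^+\Big),\qquad y\ge0,\quad 0\le s\le N. \tag{3}$$

**Proposition 3.** *Let $g$ be continuous and concave on $[0,\infty)$, let $m\in\mathbb R$, and let $a\le b$. Suppose that $g(u)\le\max\{a(u-m),b(u-m)\}$ for all $u\ge0$. Then*
$$w=\max\Big\{a,\ \sup_{u\ge0,\ u>m}\frac{g(u)}{u-m}\Big\}$$
*belongs to $[a,b]$, and $g(u)\le w(u-m)$ for all $u\ge0$.*

**Proof.** Only the case $0\le u<m$ needs an argument. There $g(u)\le a(u-m)$ by assumption. For every $u'>m$, concavity and $g(m)\le0$ give $g(u)\le(u-m)g(u')/(u'-m)$. Take the infimum of these bounds. ∎

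The supremum can be taken over rational $u$, so the slopes obtained below are Borel functions of the state.

**Proposition 4.** *There are $C_0\ge1$ and Borel functions $\nu_n:\mathbb R_+^p\to[1,C_0]$ such that, for $y\ge0$ and $0\le s<N$,*
$$\sum_{s<n\le N}\nu_n(\rho_{n-1})(Ly)_n\ge-3pAC_0\max_{s\le n<N}|\rho_n|. \tag{4}$$

**Proof.** We first find $C_0\ge1$ such that
$$\sum(Ly)_n^-\le C_0\sum(Ly)_n^+ \tag{5}$$
for all finitely supported $y\ge0$ with $\rho_0(y)=0$.

For some $s_0$, an inequality of this form holds for all such $y$ that vanish up to time $s_0$. Otherwise there are finitely supported $y^i\ge0$, with supports more than $p$ apart, such that $\sum(Ly^i)^-=1$ and $\sum(Ly^i)^+\le2^{-i}$. Their sum contradicts (D2).

For general $y$, put $\Sigma=\sum(Ly)^+$. By (3), $|\rho_n|\le K\Sigma$ for all $n$. The first $s_0$ terms on the left of (5) therefore total at most $s_0AK\Sigma$, and the error in (2) at $s_0$ is at most $pAK\Sigma$. This proves (5).

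Put $\phi(u)=\max\{u,C_0u\}$, and for $\rho\in\mathbb R_+^p$ let
$$Z_s(\rho)=\sup\Big\{-\sum_{n>s}\phi((Ly)_n):\ y\ge0\text{ finitely supported},\ \rho_s(y)=\rho\Big\}.$$
By (5), $Z_s(0)=0$. Changing $\rho$ while keeping the later terms fixed shows that $Z_s$ is $pAC_0$-Lipschitz. It is concave, being a partial supremum of a jointly concave function.

By definition, $Z_n(\rho_n)-Z_{n-1}(\rho_{n-1})\le\phi((Ly)_n)$. Apply Proposition 3 in the variable $u=y_n$, with $m=\sum_ja_{n,j}y_{n-j}$. It gives $\nu_n$ with
$$Z_n(\rho_n)-Z_{n-1}(\rho_{n-1})\le\nu_n(\rho_{n-1})(Ly)_n.$$
Sum over $s<n<N$, and use $(Ly)_N\ge-A|\rho_{N-1}|$ for the last term. ∎

For $\mu\ge K$, $s\le N$ and $\rho\in\mathbb R_+^p$, define
$$U^\mu_{s,N}(\rho)=\sup\Big\{|\rho_N(y)|-\mu\sum_{s<n\le N}(Ly)_n^+:\ y\ge0,\ \rho_s(y)=\rho\Big\}.$$
We call the sum in this formula the *cost* of $y$.

**Proposition 5.**

*(i) The function $U^\mu_{s,N}$ is concave, positively homogeneous and $(1+\mu pA)$-Lipschitz. Moreover, $U^\mu_{s,N}(\rho)\le K|\rho|$ and $U^\mu_{N,N}(\rho)=|\rho|$.*

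*(ii) There are Borel functions $w^\mu_{n,N}:\mathbb R^p_+\to[0,1]$ such that, for $y\ge0$ and $s\le t\le N$,*
$$U^\mu_{t,N}(\rho_t)-U^\mu_{s,N}(\rho_s)\le\mu\sum_{s<n\le t}w^\mu_{n,N}(\rho_{n-1})(Ly)_n\le\mu\sum_{s<n\le t}(Ly)_n^+. \tag{6}$$

*(iii) If every $y\ge0$ with $\sum(Ly)^+<\infty$ tends to zero, then $\limsup_NU^{2K}_{s,N}(\rho)\le0$ for all $s$ and $\rho$.*

**Proof.** The upper bound in (i) is (3). Concavity and the Lipschitz bound follow as for $Z_s$, since $|\cdot|$ is linear on $\mathbb R_+^p$. The other claims in (i) are immediate.

By definition, $U^\mu_{n,N}(\rho_n)-U^\mu_{n-1,N}(\rho_{n-1})\le\mu(Ly)_n^+$. Proposition 3 with $[a,b]=[0,\mu]$ gives (ii).

If (iii) fails, there is $c>0$ such that, for infinitely many $N$, some sequence $y^N$ starting from $\rho$ at time $s$, with cost $c_N$, satisfies $|\rho_N(y^N)|-2Kc_N>c$. By (3),
$$c_N\le|\rho|,\qquad c/K\le|\rho_t(y^N)|\le2K|\rho|\quad(s\le t\le N).$$
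A termwise subsequential limit has finite cost and does not tend to zero, a contradiction. ∎

### 2.2 Two pathwise estimates

A *strategy* is a sequence of Borel functions $w_n=w_n(y_{1-p},\dots,y_{n-1})$ with values in $[0,1]$. Deriving martingale inequalities from pathwise inequalities for strategies is a known method; see [1].

Inequality (6) controls $\rho_N$ by one strategy for each $N$. The difficulty is to control all times by a bounded number of strategies.

**Proposition 6.** *There are $\Lambda\ge1$ and $J$, depending only on $p,A,K$, such that for every $T_0$ there are $J$ strategies with the following property. Let $y\ge0$, $|\rho_0(y)|\le1$ and $T\le T_0$. If each of the strategies satisfies*
$$\sum_{s<n\le t}w_n(Ly)_n\le1\qquad\text{for all }0\le s<t\le T, \tag{7}$$
*then $|\rho_T(y)|\le\Lambda$.*

**Proof.** Choose an integer $m>(1+48K^2(1+KpA))^p$, and put
$$\mu=K+32K^3,\qquad R_j=2\mu(48K^2)^j\quad(1\le j\le m),\qquad \Lambda=R_m,\qquad J=2m+1.$$

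One strategy is $w\equiv1$. For each $j$ there are two more, defined at a time $n\le T_0$ as follows. If $|\rho_{n-1}|\le R_j$, both are zero. Otherwise, let $s$ be the first time of the current run of consecutive times at which $|\rho|>R_j$. Let $H$ be the largest $N\in[s,T_0]$ with $U^\mu_{s,N}(\rho_s)\ge R_j/2$; the value $N=s$ qualifies. The two strategies are
$$w^\mu_{n,H+1}(\rho_{n-1})1_{n\le H+1}\qquad\text{and}\qquad w^K_{n,H}(\rho_{n-1})1_{n\le H}.$$

Suppose that (7) holds and $|\rho_T|>R_m$. Let $s_j$ and $H_j$ belong to the run above $R_j$ that contains $T$. Then $1\le s_1\le\dots\le s_m\le T$. The constant strategy and (3) give
$$|\rho_{s_j}|\le K(R_j+1)\le2KR_j.$$

If $H_j<T$, then (6) and (7) for the first strategy give $|\rho_{H_j+1}|<R_j/2+\mu\le R_j$. This is impossible inside the run. Hence $H_j\ge T$ for every $j$. The second strategy now gives
$$U^K_{t,H_j}(\rho_t)\le2K^2R_j+K\le3K^2R_j,\qquad s_j\le t\le T. \tag{8}$$

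By the choice of $H_j$, there is $y^j\ge0$ with $\rho_{s_j}(y^j)=\rho_{s_j}(y)$ whose cost $c_j$ on $(s_j,H_j]$ satisfies
$$|\rho_{H_j}(y^j)|-\mu c_j\ge R_j/4.$$
By (3), $\mu c_j\le2K^2R_j+Kc_j$, so $Kc_j\le R_j/16$.

We compare these $m$ continuations at the common time $T$. Put $u_j=\rho_T(y^j)/R_j$. By (3) and the definition of $U$,
$$|u_j|\le3K^2,\qquad U^K_{T,H_j}(u_j)\ge\tfrac14.$$
For $i<j$, apply (6) to $y^j$ and then use (8):
$$R_j\,U^K_{T,H_i}(u_j)\le U^K_{s_j,H_i}(\rho_{s_j}(y))+Kc_j\le3K^2R_i+\frac{R_j}{16}\le\frac{R_j}8.$$
Thus the values of $U^K_{T,H_i}$ at $u_i$ and $u_j$ differ by at least $1/8$. The Lipschitz bound gives
$$|u_i-u_j|\ge\frac1{8(1+KpA)}.$$
By comparing volumes, a ball of radius $R$ in a $p$-dimensional normed space contains at most $(1+2R/\delta)^p$ points at mutual distance at least $\delta$. This contradicts the choice of $m$. ∎

The next estimate is related to strong laws for martingales with matrix normalizations [6]. We need a deterministic form, which can also be used with time reversed.

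**Proposition 7.** *For $1\le t\le T$, let $S_t\subset\mathbb R^t$ be subspaces of dimension at most $p$, such that deleting the last coordinate maps $S_{t+1}$ into $S_t$. There are $w^1,\dots,w^p\in[-1,1]^T$ such that, for all $e\in\mathbb R^T$, all $t$ and all $f\in S_t$,*
$$\Big|\sum_{n\le t}f_ne_n\Big|\le9^p\|f\|_\infty E,\qquad E=\max_i\max_{I}\Big|\sum_{n\in I}w^i_ne_n\Big|,$$
*where $I$ ranges over intervals.*

**Proof.** We prove the bound with $C_p=(9^p-1)/2$ by induction. The case $p=0$ is trivial.

When $S_t\ne\{0\}$, let $k(t)$ be the first coordinate that does not vanish identically on $S_t$, and put
$$m_t=\max\{f_{k(t)}:f\in S_t,\ \|f\|_\infty\le1\},\qquad S_t'=\{f\in S_t:f_{k(t)}=0\}.$$
Otherwise put $S'_t=\{0\}$. The function $k(t)$ is nondecreasing, and $m_t$ is nonincreasing while $k(t)$ is constant. The spaces $S'_t$ satisfy the hypothesis with $p-1$, and they supply $w^1,\dots,w^{p-1}$.

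Divide the times with $S_t\ne\{0\}$ into blocks, working backwards. If $b$ is the largest unassigned time, its block is the interval $[a,b]$ of times $t\le b$ with $k(t)=k(b)$ and $m_t\le2m_b$. Attach to this block a vector $u\in S_b$ attaining $m_b$, and set $w^p=u$ on $[a,b]$. Outside the blocks set $w^p=0$.

Let $Y$ be the maximum of $|\sum_{n\le t}u_ne_n|$ over all blocks and all $t$ in the block. If the restriction of $u$ to $[1,a-1]$ is nonzero, then $a-1$ ends another block, with vector $\tilde u$. The restriction equals $\lambda\tilde u+u'$ with $u'\in S'_{a-1}$. Here $|\lambda|\le1/2$, because either $k(a-1)<k(b)$ or $m_{a-1}>2m_b$. Therefore
$$Y\le\tfrac12Y+\tfrac32C_{p-1}E+E,\qquad\text{so}\qquad Y\le(3C_{p-1}+2)E.$$

Finally, let $t\in[a,b]$ and $f\in S_t$ with $\|f\|_\infty\le1$. On $[1,t]$ we have $f=\lambda u+f'$, with $|\lambda|\le2$, $f'\in S_t'$ and $\|f'\|_\infty\le3$. Hence
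$$\Big|\sum_{n\le t}f_ne_n\Big|\le2Y+3C_{p-1}E\le(9C_{p-1}+4)E=C_pE.\qquad∎$$

For a real sequence $y$ and $s\le t$, define the cost of joining two of its states by
$$d_y(s,t)=\min\Big\{\sum_{s<n\le t}|(Lz)_n|:\ z\text{ real},\ \rho_s(z)=\rho_s(y),\ \rho_t(z)=\rho_t(y)\Big\}.$$

**Proposition 8.** *For $s<T$ there are $2p$ deterministic sequences $w$ with values in $[-1,1]$ such that, for every real sequence $y$,*
$$\max_{s\le t\le T}\big(d_y(s,t)+d_y(t,T)\big)\le2\cdot9^p\max_w\max_{I\subset(s,T]}\Big|\sum_{n\in I}w_n(Ly)_n\Big|.$$

**Proof.** Write $\rho_n=M_n\rho_{n-1}+(Ly)_nb$, where $M_n$ is the companion matrix and $b$ is the first unit vector. Put
$$S_{s,t}=\big\{(\ell^\top M_t\cdots M_{n+1}b)_{s<n\le t}:\ \ell\in\mathbb R^p\big\}.$$
Two sequences with the same state at $s$ have the same state at $t$ exactly when the difference of their images under $L$ is orthogonal to $S_{s,t}$. By the duality of $\ell^1$ and $\ell^\infty$,
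$$d_y(s,t)=\max\Big\{\sum_{s<n\le t}f_n(Ly)_n:\ f\in S_{s,t},\ \|f\|_\infty\le1\Big\}.$$
These spaces have dimension at most $p$, and restriction to a subinterval $(s',t']$ maps $S_{s,t}$ into $S_{s',t'}$. Apply Proposition 7 to $t\mapsto S_{s,t}$ and, with time reversed, to $t\mapsto S_{t,T}$. ∎

### 2.3 Lemmas for delayed supermartingales

We use two classical facts.

- *Ville's inequality.* A nonnegative supermartingale $X$ with $X_0=1$ satisfies $\mathbb P(\sup X_n\ge\lambda)\le1/\lambda$.
- *Burkholder's theorem* [7]. The transform of an $L^1$-bounded martingale by a bounded predictable sequence converges almost surely.

Inequalities (3) and (4) hold from every starting time with the same constants. The same is therefore true of Proposition 6 and of the bounds below. Dividing a process and its errors by a positive $\mathcal F_s$-measurable variable preserves (1) after time $s$.

**Lemma 9.** *Let $\gamma\equiv0$ and $|\rho_0|\le1$. Let $\sigma$ be the first time that $|\rho_n|>2\Lambda$. Put $Y=|\rho_\sigma|$ if $\sigma<\infty$ and $\sum_{n\le\sigma}\beta_n\le1$, and put $Y=0$ otherwise. There are $\kappa,\vartheta\in(0,1)$, depending only on $p,A,K,C_0$, such that $\mathbb EY^\kappa\le\vartheta$.*

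**Proof.** Fix $T_0$, and put $Y'=Y1_{\sigma\le T_0}$. Define
$$\tau=\sigma\wedge T_0\wedge\inf\Big\{n\ge0:\sum_{k\le n+1}\beta_k>1\Big\},\qquad e_n=\big((Lr)_n-\beta_n\big)1_{n\le\tau}.$$
Then $\tau$ is a stopping time, $\sum_{n\le\tau}\beta_n\le1$, and $\tau=\sigma$ on $\{Y'>0\}$. Each $e_n$ is bounded below and satisfies $\mathbb E[e_n\mid\mathcal F_{n-1}]\le0$. Write $\nu_n=\nu_n(\rho_{n-1})$. By (4),
$$\sum_{n\le t}\nu_ne_n\ge-B\quad\text{for all }t,\qquad B=6pAC_0\Lambda+C_0. \tag{9}$$

*The mean of $Y'$.* The variable $S=B+\sum_n\nu_ne_n$ is nonnegative and has mean at most $B$. On $\{Y'>0\}$, (9) at time $\tau-1$ gives $e_\tau^+\le S$. Thus (3) yields
$$\mathbb EY'\le C_1:=K(2\Lambda+1+B).$$

*The probability that $Y'=0$.* Choose $h>0$ with $J(2B+4)e^{-h/2}\le1/2$. By Jensen's inequality, $z_n=\mathbb E[e^{-h\nu_ne_n}\mid\mathcal F_{n-1}]$ lies in $[1,\infty)$. Define a probability $\mathbb Q$ by
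$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{n\le T_0}\frac{e^{-h\nu_ne_n}}{z_n}\le e^{hB}.$$
Then $\mathbb E_{\mathbb Q}[e^{h\nu_ne_n}\mid\mathcal F_{n-1}]=1/z_n\le1$. By Jensen's inequality again, $\exp(h\sum_{n\le t}w_ne_n)$ is a $\mathbb Q$-supermartingale for every predictable $w$ with $0\le w_n\le\nu_n$.

Let $w$ be one of the strategies of Proposition 6, evaluated on $r/2$, and put $W_t=\sum_{n\le t}w_ne_n$. Ville's inequality for the weights $\nu_n-w_n$, together with (9), shows that $\min_tW_t\ge-B-1$ outside an event of $\mathbb Q$-probability at most $e^{-h}$.

For each integer $0\le k\le2B+2$, consider the first time that $W\le-k/2$. The $\mathbb Q$-probability that $W$ later exceeds its value at that time by more than $1/2$ is at most $e^{-h/2}$.

Outside all these events, $W_t-W_s\le1$ for all $s<t$. Indeed, take $k=\max\{0,\lfloor-2W_s\rfloor\}$. Then $W_t\le-k/2+1/2\le W_s+1$.

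With $\mathbb Q$-probability at least $1/2$, this holds for all $J$ strategies. In that case $r/2$ satisfies (7) with $T=\tau$. Proposition 6 gives $|\rho_\tau|\le2\Lambda$, so $Y'=0$. Hence $\mathbb P(Y'=0)\ge\delta:=e^{-hB}/2$.

Let $T_0\to\infty$. Hölder's inequality gives $\mathbb EY^\kappa\le C_1^\kappa(1-\delta)^{1-\kappa}$, which is less than one for small $\kappa$. ∎

**Lemma 10.** *Property (b) holds. For every delayed supermartingale, $\sup_nr_n<\infty$ almost surely on $\Omega_0$.*

**Proof.** For (b), multiply the process by the indicator of $\{|\rho_0|\le1\}$. Put $\sigma_0=0$ and $Y_0=1$. Let $\sigma_{k+1}$ be the first $n>\sigma_k$ with $|\rho_n|>2\Lambda Y_k$ and $\sum_{j\le n}\beta_j\le1$. Put $Y_{k+1}=|\rho_{\sigma_{k+1}}|$ if this time is finite, and $Y_{k+1}=0$ otherwise.

On $\{\sigma_k=s\}$ we have $Y_k\ge1$. Apply Lemma 9 to $r/Y_k$ from time $s$, conditionally on $\mathcal F_s$. This gives $\mathbb EY_{k+1}^\kappa\le\vartheta\,\mathbb EY_k^\kappa$. The event in (b) implies $2\Lambda\sup_kY_k>\lambda$, so its probability is at most $(2\Lambda/\lambda)^\kappa/(1-\vartheta)$.

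For general $\gamma$, put $\beta_n'=\beta_n+\gamma_nr_{n-1}^*$. Fix $s$ and $\lambda\ge1$, and let $b=2(1+pr_s^*)$. On the event
$$\Big\{\sup_nr_n=\infty,\quad \sum_{n>s}(\beta_n+\gamma_n)\le\frac1{2\lambda}\Big\},$$
the first $N$ with $r_N>\lambda b$ satisfies $N>s$ and $|\rho_s|+\sum_{s<n\le N}\beta'_n\le b$. By (b), applied to $r/b$ from time $s$, this event has probability at most $C\lambda^{-\kappa}$. Let $s\to\infty$ and then $\lambda\to\infty$. ∎

For $\delta>0$, put
$$\pi_s(\delta)=\sup_w\ \mathbb P\Big(\Omega_0\cap\Big\{\sup_{I\subset(s,\infty)}\Big|\sum_{n\in I}w_n(Lr)_n\Big|>\delta\Big\}\Big).$$
Here $w$ ranges over predictable sequences with $|w_n|\le1$, and $I$ ranges over finite intervals.

**Lemma 11.** *Almost surely on $\Omega_0$, $\sum\eta_n<\infty$. Moreover, $\pi_s(\delta)\to0$ as $s\to\infty$, for every $\delta>0$.*

**Proof.** Enlarge $\eta_n$ so that (1) is an equality. By Lemma 10, $\sum\beta'_n<\infty$ almost surely on $\Omega_0$. Let $\tau_R$ be the first $n\ge0$ with $|\rho_n|>R$ or $\sum_{k\le n+1}\beta'_k>R$. The events $\{\tau_R=\infty\}$, $R\in\mathbb N$, cover $\Omega_0$ up to a null set.

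The variables $\varepsilon_n=(r_n-\mathbb E[r_n\mid\mathcal F_{n-1}])1_{n\le\tau_R}$ are integrable martingale differences. For $n\le\tau_R$ we have $(Lr)_n=\varepsilon_n+\beta'_n-\eta_n$. By (4),
$$\sum_{n\le N}\nu_n\varepsilon_n\ge\sum_{n\le N\wedge\tau_R}\eta_n-(3pA+1)C_0R.$$
Thus $\sum_{n\le\tau_R}\eta_n$ is integrable. The martingale on the left is bounded below, and hence bounded in $L^1$. Since $\nu_n\ge1$, Burkholder's theorem shows that $\sum w_n(Lr)_n$ converges almost surely on $\Omega_0$, for every bounded predictable $w$.

The quantity $\pi_s(\delta)$ is nonincreasing in $s$. Suppose that it always exceeds some $c>0$. Then there are infinitely many disjoint finite time windows, each with predictable weights for which some interval sum exceeds $\delta$ in modulus on a subset of $\Omega_0$ of probability greater than $c$. Join these weights into one sequence $w$. Its series fails the Cauchy criterion on a subset of $\Omega_0$ of probability at least $c$, a contradiction. ∎

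**Proof of Theorem 2.** Suppose that (a) and (b) hold. Apply them to deterministic sequences, with $\beta=(Ly)^+$ and $\eta=(Ly)^-$. Then (a) gives (D2). Choosing $\lambda$ with $C\lambda^{-\kappa}<1$ in (b) and rescaling gives (D1).

Conversely, let $L$ be admissible. By Lemmas 10 and 11, only the convergence of $r_n$ remains to be proved.

*Case 1: every $y\ge0$ with $\sum(Ly)^+<\infty$ tends to zero.* By (6) with $t=N$ and $\mu=2K$, and by Proposition 5(iii),
$$\limsup_N\mathbb P\big(\Omega_0\cap\{|\rho_N|>3K\delta\}\big)\le\pi_s(\delta)$$
for every $s$. Thus $\rho_N\to0$ in probability on $\Omega_0$. Apply Proposition 6 to $r/\delta$ from time $s$, and let $T_0\to\infty$:
$$\mathbb P\Big(\Omega_0\cap\Big\{\sup_{n\ge s}|\rho_n|>\Lambda\delta\Big\}\Big)\le\mathbb P\big(\Omega_0\cap\{|\rho_s|>\delta\}\big)+J\pi_s(\delta).$$
The right side tends to zero. Hence $r_n\to0$ almost surely on $\Omega_0$.

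*Case 2: otherwise.* By (D2), some $\bar y\ge0$ with $L\bar y\in\ell^1$ has a positive limit. Every bounded real sequence $z$ with $Lz\in\ell^1$ then converges. To see this, add a large multiple of $\bar y$, change finitely many terms, and apply (D2).

The same conclusion holds if $Lz\in\ell^1$ and only $\liminf|\rho_n(z)|<\infty$. Indeed, suppose that $z$ is unbounded. Choose $s_i<t_i<s_{i+1}$ such that the states at these times are uniformly bounded and $m_i=\max_{s_i<n\le t_i}|z_n|\ge2^i$. By (2), the bounded sequence
$$z'=\sum_im_i^{-1}z1_{(s_i,t_i]}$$
has $Lz'\in\ell^1$. But $|z'_n|$ equals each of $0$ and $1$ infinitely often, a contradiction.

Now choose deterministic times $n_1<n_2<\cdots$ with $\pi_{n_i}(2^{-i})\le2^{-i}$. By Proposition 8 and the Borel–Cantelli lemma, almost surely on $\Omega_0$,
$$\sum_i\max_{n_i\le t\le n_{i+1}}\big(d_r(n_i,t)+d_r(t,n_{i+1})\big)<\infty.$$
Fix a bounded sample path with this property, and choose any $t_i\in[n_i,n_{i+1}]$. Concatenating the minimizers in the definition of $d_r$ gives a real sequence $z$ with $Lz\in\ell^1$ and $\rho_{t_i}(z)=\rho_{t_i}(r)$ for all $i$. By the preceding paragraph, $z$ converges. Thus $r_{t_i}$ converges for every choice of $(t_i)$, which forces $r_n$ to converge. ∎

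**Remark 12.** Since the errors need only be summable along the sample path, the theorem can be applied successively to triangular systems. Suppose that (1) contains an extra term $h\zeta_nz_{n-1}$, where $h\ge0$, $\zeta_n\ge0$ is predictable, and $z\ge0$ satisfies $\mathbb E[z_n\mid\mathcal F_{n-1}]\le(1-\zeta_n)z_{n-1}+\bar\beta_n$ with summable errors. Then $\sum\zeta_nz_{n-1}<\infty$, and the extra term can be included in $\beta_n$. This is the coupling used in [23].

## 3 Application to momentum inequalities

By (2), it is enough to check admissibility on sequences with $\rho_0(y)=0$.

### 3.1 Constant coefficients

**Theorem 13.** *Let $a_{n,j}=a_j$ and $\chi(z)=z^p-\sum_ja_jz^{p-j}$. Property (a) holds for every delayed supermartingale if and only if one of the following conditions holds.*

*(I) The polynomial $\chi$ has no root in $[1,\infty)$.*

*(II) The number $1$ is a simple root, and no other root lies on the unit circle or in $(1,\infty)$.*

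*In both cases $L$ is admissible.*

**Proof.** If neither condition holds, then $Lr=0$ has a nonnegative solution without a finite limit. It is $\lambda^n$ for a root $\lambda>1$, or $n+p$ for a multiple root at $1$, or $1+\cos n\omega$ for roots $1$ and $e^{i\omega}\ne1$.

For the converse, write $1-\sum a_jz^j$ as $Q(z)$ in case (I), and as $(1-z)Q(z)$ in case (II). Then $Q(0)=1$ and $Q>0$ on $[0,1]$. Factor $Q=Q_1Q_2$, where $Q_1$ is a product of factors $1-\lambda z$ with $0<\lambda<1$, and $Q_2>0$ on $[0,\infty)$.

By the theorem of Poincaré and Pólya [16], a real polynomial that is positive on $[0,\infty)$ has nonnegative coefficients after multiplication by a sufficiently high power of $1+z$. Put $m(z)=(1+z)^k/Q_1(z)$ for such an exponent $k$. Both $m$ and $mQ$ have nonnegative summable coefficients and constant term $1$.

Let $Y$ and $E$ be the formal generating series of $y\ge0$ and $Ly$. Coefficientwise, $Y\le mQY$.

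In case (I), $mQY=mE$. Summing coefficients gives
$$\sum_{n\le N}\big(y_n+(Ly)_n^-\big)\le m(1)\sum_{n\le N}(Ly)_n^+,$$
which proves admissibility.

In case (II), $mQY=mE/(1-z)$, and the coefficients of $m/(1-z)$ lie in $[1,m(1)]$. Therefore
$$y_N+\sum_{n\le N}(Ly)_n^-\le m(1)\sum_{n\le N}(Ly)_n^+.$$
If the right side is bounded, then $y$ is bounded and the convolution $(Q*y)_N=\sum_{n\le N}(Ly)_n$ converges. Since $Q$ has no zero on the unit circle, $1/Q$ has an absolutely convergent Laurent series there. Convolving with that series shows that $y$ converges.

In both cases Theorem 2 applies. ∎

Negative and nonreal roots of modulus greater than one are allowed. Thus the products of the companion matrices may grow exponentially.

### 3.2 Time-varying momentum

Let $p=q+1$ and
$$(Ly)_n=y_n-y_{n-1}-\sum_{j=1}^q\theta_{n,j}(y_{n-j}-y_{n-j-1}). \tag{10}$$
Define $D(n,k)=0$ for $n<k$, $D(k,k)=1$, and $D(n,k)=\sum_j\theta_{n,j}D(n-j,k)$ for $n>k$. Put $t_k=\sum_{n\ge k}D(n,k)$. For $q=1$ this is the sequence $1+\theta_{k+1}+\theta_{k+1}\theta_{k+2}+\cdots$ of Attouch and Cabot [4].

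**Theorem 14.** *Let the $\theta_{n,j}$ be bounded and nonnegative. If $\sup_kt_k<\infty$, then $L$ is admissible, so (a) and (b) hold. If $\sup_kt_k=\infty$, there is a delayed supermartingale with $\gamma\equiv0$ and almost surely only finitely many nonzero $\beta_n$, such that $r_n\to\infty$ with positive probability.*

**Proof.** For $\rho_0(y)=0$ we have
$$y_N=\sum_{k\le N}G(N,k)(Ly)_k,\qquad G(N,k)=\sum_{n=k}^ND(n,k).$$
Here $1\le G(N,k)\le t_k$ and $G(N,k)\to t_k$. If $t_k\le C$ for all $k$, then
$$y_N+\sum_{k\le N}(Ly)_k^-\le C\sum_{k\le N}(Ly)_k^+.$$
This gives (D1), and dominated convergence gives (D2).

If some $t_k$ is infinite, a single error at time $k$ makes a deterministic sequence tend to infinity. In the remaining case, choose $k_1<k_2<\cdots$ with $t_{k_i}\ge2^i$. Let $y_n=1$ for $n\le0$, and let $Ly$ equal $2^{-i}$ at $k_i$ and zero elsewhere. Then $y$ is nondecreasing and tends to infinity.

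Let $r$ follow $y$, except that at time $k_i$, if it has survived so far, it falls to zero forever with probability $2^{-i}/y_{k_i}$. Up to and including the fall, (1) holds with no errors. Errors are needed only at the next $q$ steps. The probability of never falling is at least $\prod_i(1-2^{-i})>0$. ∎

For Nesterov's schedule $\theta_n=n/(n+3)$, one has $t_k=(k+3)/2$. The conclusion therefore fails even when the errors vanish eventually on every sample path.

The exponent $\kappa$ in Theorem 2 cannot in general be taken equal to $1$.

**Proposition 15.** *Let $0<\theta<1$ and $\lambda>1$. Consider nonnegative processes with $r_{-1}=r_0=1$ and*
$$\mathbb E[r_n\mid\mathcal F_{n-1}]\le(1+\theta)r_{n-1}-\theta r_{n-2}+\beta_n.$$
*The supremum of $\mathbb P(\exists N:r_N\ge\lambda,\ \beta_1=\dots=\beta_N=0)$ over these processes equals $\lambda^{-(1-\theta)}$.*

**Proof.** We use an Azéma–Yor process [5]. Put $V_n=(r_n-\theta r_{n-1})/(1-\theta)$ and $\bar V_n=\max_{0\le k\le n}V_k$. Since $r_n=\theta r_{n-1}+(1-\theta)V_n$, we have $r_n\le\bar V_n$. Hence
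$$X_n=\bar V_n^{-\theta}\big((1-\theta)V_n+\theta\bar V_n\big)\ge0.$$
This is the tangent to $u^{1-\theta}$ at $\bar V_n$, evaluated at $V_n$. By concavity, it is at most the tangent at $\bar V_{n-1}$, evaluated at $V_n$. Thus $X$, stopped just before the first nonzero error, is a nonnegative supermartingale with $X_0=1$. When $V$ first reaches $\lambda$, we have $X\ge\lambda^{1-\theta}$. Ville's inequality gives the upper bound.

For the lower bound, put $\delta=(\log\lambda)/N$. Let $r_n=e^{\delta n}$ until it falls to zero forever. Take the survival probability to be $e^{-\delta}$ at the first step, and
$$(1+\theta)e^{-\delta}-\theta e^{-2\delta}=1-(1-\theta)\delta+O(\delta^2)$$
at later steps. No error is needed until after the fall. The probability of surviving $N$ steps tends to $\lambda^{-(1-\theta)}$ as $N\to\infty$. ∎

Consequently, there is in general no nonnegative supermartingale that dominates $r_n$ before the first error and has a uniformly bounded initial value. This explains the lower-bound difficulty raised in [23].

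### 3.3 Limits of the principle

In the first two examples, the listed sequences are interleaved, in the order given, to form one scalar sequence.

1. **Property (D2) alone does not imply (a).** Consider
$$y_i\le4y_{i-1}-4y_{i-2},\qquad u_i\le y_i,\qquad z_i\le u_i-(1+i^{-2})y_i.$$
With summable deterministic errors, the last two inequalities force $y_i=O(i^2)$. It follows that
$$y_i=\sum_{j\ge2}(j-1)2^{-j}(y_{i+j}-4y_{i+j-1}+4y_{i+j-2}).$$
All three sequences are therefore summable, and (D2) holds. Now take $y_i=2^i$ and $z_i=0$, and let $u_i=(1+i^{-2})2^i$ with probability $(1+i^{-2})^{-1}$. At the first failure, set the process to zero forever. It needs only finitely many errors and is unbounded with positive probability.

2. **The summability of $(Ly)^-$ is needed even for convergence.** The inequalities $y_i\le\frac{i}{i+1}y_{i-1}$ and $u_i\le y_i$ satisfy (D1). Their deterministic solutions with summable errors tend to zero. But $y_i=1/(i+1)$, with independent Bernoulli variables $u_i$ of mean $y_i$, gives a process that almost surely does not converge.

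3. **Simultaneous inequalities need not transfer.** Bound both $r_n$ and $r'_n$ by $(r_{n-1}+r'_{n-1})/2$. With summable deterministic errors, the sum converges and the slacks are summable, so both sequences converge. Independent fair choices between $(1,0)$ and $(0,1)$ satisfy the inequalities in conditional mean.

4. **The coefficients cannot be chosen adaptively.** Start at $1$. At step $2i-1$, use momentum zero and multiply $r$ by $1\pm1/(2i)$, with a fair sign. At step $2i$, impose equality, with momentum $1/2$ after a rise and zero after a fall. Every realized coefficient sequence is admissible. However, the increments of $\log r_{2i}$ have means $1/(8i)+O(i^{-2})$ and summable variances, so $r_n\to\infty$ almost surely.

Finite dimension is used in Propositions 6 and 7. For a related failure of maximal inequalities for stable dynamics in Hilbert space, see Veraar and van Winden [21].

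## 4 Application in stochastic subgradient, proximal and composite methods

Let $\mathcal C\subset\mathbb R^d$ be closed and convex, and consider
$$\min_{x\in\mathcal C}f(x)=\mathbb E[F(x,\xi)],\qquad F=G+H.$$

**Algorithm 1.** Choose $v_{-q},\dots,v_0\in\mathcal C$. For $k=1,2,\dots$, draw a copy $\xi_k$ of $\xi$ independent of $\mathcal F_{k-1}$, and compute
$$x_k=v_{k-1}+\sum_{j=1}^q\theta_{k,j}(v_{k-j}-v_{k-j-1}),\qquad g_k\in\partial G(x_k,\xi_k),$$
$$v_k=\arg\min_{v\in\mathcal C}\Big\{\langle g_k,v\rangle+H(v,\xi_k)+\frac1{2\alpha_k}\|v-x_k\|^2\Big\}.$$
Both $\xi_k$ and $g_k$ are $\mathcal F_k$-measurable. The case $H=0$ is the projected stochastic subgradient method, and $G=0$ is the proximal Robbins–Monro method.

### 4.1 Almost sure convergence

**Assumption 1.**

- (a) The functions $G$ and $H$ are finite and convex in $x\in\mathbb R^d$ and integrable in $\xi$. The problem has a minimizer.
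- (b) Their subgradients at $x$ have norm at most $m(\xi)(1+\|x\|)$, where $\mathbb E\,m(\xi)^2<\infty$.
- (c) The steps $\alpha_k>0$ are $\mathcal F_{k-1}$-measurable. Almost surely, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.
- (d) The $\theta_{k,j}$ are deterministic, $\sum_j|\theta_{k,j}|\le\bar\theta$ for some $\bar\theta\in(0,1)$, and (10) is admissible.

Put $\varrho=\bar\theta^{1/q}$. Admissibility in (d) is automatic for nonnegative coefficients by Theorem 14, since $D(n,k)\le\varrho^{n-k}$. It is also automatic for constant coefficients of any signs by Theorem 13, since all roots of $z^q-\sum_j\theta_jz^{q-j}$ lie in the open unit disc.

**Theorem 16.** *Under Assumption 1, $v_k$ and $x_k$ converge almost surely to the same minimizer.*

**Proof.** Fix a minimizer $z$. Put
$$r_k=\|v_k-z\|^2,\qquad B_k=1+r_k^*,\qquad d_k=v_k-v_{k-1},\qquad \Delta_k=\sum_{j=1}^q\|d_{k-j}\|^2.$$
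Below, $c$ denotes constants independent of $k$. With $\psi(v)=\langle g_k,v\rangle+H(v,\xi_k)$, optimality gives
$$\langle v_k-x_k,v_k-u\rangle\le\alpha_k\big(\psi(u)-\psi(v_k)\big),\qquad u\in\mathcal C. \tag{11}$$

Take $u=v_{k-1}$, and use a subgradient of $H$ at $v_{k-1}$. This gives
$$\|d_k\|\le\bar\theta\max_{1\le j\le q}\|d_{k-j}\|+c\,\alpha_km(\xi_k)B_{k-1}^{1/2}.$$
By induction and the monotonicity of $B_k$,
$$\frac{\|d_k\|}{B_k^{1/2}}\le c\varrho^k+c\sum_{i=1}^k\varrho^{k-i}\alpha_im(\xi_i).$$
The series $\sum\alpha_i^2m(\xi_i)^2$ converges almost surely, because its conditional means are summable. Young's convolution inequality now gives $\sum\Delta_k/B_{k-1}<\infty$ almost surely.

Next take $u=z$ in (11), and use a subgradient of $H$ at $x_k$. Completing the square gives
$$r_k\le\|x_k-z\|^2-2\alpha_k\big(F(x_k,\xi_k)-F(z,\xi_k)\big)+c\,\alpha_k^2m(\xi_k)^2B_{k-1}.$$
Write $x_k=\sum_ja_{k,j}v_{k-j}$, with the coefficients of (10). They sum to one, so
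$$\|x_k-z\|^2=\sum_ja_{k,j}r_{k-j}-\sum_{i<j}a_{k,i}a_{k,j}\|v_{k-i}-v_{k-j}\|^2\le\sum_ja_{k,j}r_{k-j}+c\Delta_k.$$
Also $f(x_k)\ge f(v_{k-1})-c(B_{k-1}\Delta_k)^{1/2}$. Thus (1) holds with
$$\beta_k=\gamma_k=c\Big(\alpha_k^2+\frac{\Delta_k}{B_{k-1}}\Big),\qquad \eta_k=2\alpha_k\big(f(v_{k-1})-f(z)\big).$$

By Theorem 2, almost surely $\|v_k-z\|$ converges and $\sum\eta_k<\infty$. Using a countable dense set of minimizers, the convergence holds for all minimizers simultaneously. Since $\sum\alpha_k=\infty$, a subsequence of the bounded sequence $v_k$ tends to a minimizer. The distance to that minimizer converges, so the whole sequence tends to it. Finally, $x_k-v_{k-1}\to0$. ∎

## 5 Conclusion

For scalar linear inequalities with finite delay and bounded deterministic coefficients, this paper establishes two results.

1. **Transfer.** The Robbins–Siegmund conclusion, together with a polynomial maximal inequality, holds exactly when the deterministic lemma holds. No lower bound on an auxiliary supermartingale has to be found.

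2. **Exact criteria.** For constant coefficients the almost sure conclusion is decided by the roots of one polynomial. For nonnegative momentum it is decided by $\sup_kt_k$.

The exponent $\kappa$ supplied by the general proof is very small. We have determined its best value only for one-step constant momentum.

## References

1. B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.* 23, 2013.
2. F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* 9, 2001.
3. H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29, 2019.
4. H. Attouch and A. Cabot. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* 28, 2018.
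5. J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.
6. V. V. Buldygin and V. A. Koval. Strong law of large numbers with operator normalizations for martingales and sums of orthogonal random vectors. *Ukrainian Math. J.* 52, 2000.
7. D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.* 37, 1966.
8. P. L. Combettes and J. I. Madariaga. Almost supermartingale extensions of Olivier's theorem. arXiv:2607.02489, 2026.
9. E. T. Copson. On a generalisation of monotonic sequences. *Proc. Edinburgh Math. Soc.* 17, 1970.
10. Q. Deng and W. Gao. Minibatch and momentum model-based methods for stochastic weakly convex optimization. *NeurIPS*, 2021.
11. B. Franci and S. Grammatico. Convergence of sequences: a survey. *Annu. Rev. Control* 53, 2022.
12. J. L. Kim, P. Toulis and A. Kyrillidis. Convergence and stability of the stochastic proximal point algorithm with momentum. arXiv:2111.06171, 2021.
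13. J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.
14. J. B. MacQueen. A linear extension of the martingale convergence theorem. *Ann. Probab.* 1, 1973.
15. M. Neri, N. Pischke and T. Powell. Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741, 2026.
16. G. Pólya. Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich* 73, 1928.
17. H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.
18. H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.
19. D. C. Russell. On bounded sequences satisfying a linear inequality. *Proc. Edinburgh Math. Soc.* 19, 1974.
20. O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.
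21. M. Veraar and J. van Winden. No free lunch for continuity of stochastic convolutions. arXiv:2609.12688, 2026.
22. M. Wang and D. P. Bertsekas. Stochastic first-order methods with random constraint projection. *SIAM J. Optim.* 26, 2016.
23. M.-K. Zhang. Delayed supermartingale convergence lemmas for stochastic approximation with Nesterov momentum. arXiv:2406.06018, 2024.
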